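\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Anonymity in Place of a Secret Key: Large Decentralized Cognitive Radio Networks in Presence of Adaptive Jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A central controller protects $N$ Secondary Users (SUs) from jammers by assigning them fresh random non-overlapping channels in every slot. We ask how much of its max-min throughput the SUs can guarantee with no controller, no communication link and no shared secret. The jammers know the algorithm and have unlimited computing power. After each slot they see how many SUs used each channel, but not which SUs. Suppose that SUs sense collisions with SUs and with jammers separately, and that every channel is idle with probability at least a known $\theta$. Then identical SUs that know neither $N$, the number $J$ of jammers, nor the channel statistics can limit their long-run loss per SU and slot to $O((\ln\ln N)^5/(\theta\ln N))$. For fixed $\theta$ this is optimal up to powers of $\ln\ln N$. On some networks every algorithm loses $\Omega(1/(\ln N\ln\ln N))$, and loses a constant if the jammers can tell the SUs apart. With non-distinguishable collisions we obtain loss $O((\ln N)^{-1/40})$, provided that $J\le N$, all channels have the same idle probability, and the SUs know $N$ and have distinct ranks.
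\end{abstract}}
\maketitle

\section{Introduction}
In a decentralized cognitive radio network, secondary users (SUs) share the channels left idle by primary users, and collisions are their only means of coordination. Sawant, Kumar, Hanawal and Darak \cite{SKHD} asked whether the SUs can reach the best possible throughput under the worst jamming attack, without knowing the channels, their own number $N$, or the number $J$ of jammers. Their guarantees concern jammers that hop at random according to a specified rule. Other attacks cause linear regret \cite{MRXT}. Moreover, their SUs eventually hop sequentially, so jammers that watch the band can predict them.

Against arbitrary jammers, the natural target is the max-min throughput of a central controller. Reaching it requires hopping that is both collision-free and unpredictable, and these requirements conflict. Consider $3N/2$ always idle channels and $N/2$ jammers. A controller uses each channel with probability $2/3$ and obtains $2N/3$. Sequential hopping obtains $N/2$. So does dividing the channels evenly among the SUs, since half of them then have only one channel. The usual remedy is a shared key. But a short key does not last against computationally unlimited jammers, and renewing it through collisions costs throughput.

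We show that a large network can do without a key. In the example, give each SU a \emph{home} channel and call the other $N/2$ channels \emph{guest} channels. Let the SUs draw distinct \emph{tickets}, which are binary words of length $\log_2N$. In slot $t$, the tickets whose $t$-th bit is $1$ are matched to the guest channels, and their holders go there with probability $2/3$. No two SUs collide. Each guest channel is used with probability $2/3$. So is each home, as long as the jammers cannot predict the next bit of its owner's ticket. Almost all tickets can be handed out in $(\ln\ln N)^{O(1)}$ slots without revealing who took which, and they then last for nearly $\ln N$ slots. Thus the secret is the assignment of tickets to SUs, and no SU knows more than its own part of it.

Our contributions are as follows. The jammers are adaptive and computationally unlimited, and they observe the past use of every channel without the identities of the users.
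\begin{itemize}
\item For distinguishable collisions and idle probabilities at least a known $\theta$, we give the algorithm TDJ (Tickets against Distinguishable Jammers). It does not know $N$, $J$ or the channel statistics. Its long-run loss relative to the controller is $O((\ln\ln N)^5/(\theta\ln N))$ per SU and slot (Theorem~\ref{t1}).
\item With non-distinguishable collisions, jammers can pose as ticket holders. The algorithm TNJ (Tickets against Non-distinguishable Jammers) makes this unprofitable when $J\le N$. For equal idle probabilities, known $N$ and given ranks, its loss is $O((\ln N)^{-1/40})$ (Theorem~\ref{t2}).
\item In the example above, every algorithm loses $\Omega(1/(\ln N\ln\ln N))$ under either kind of feedback. If the jammers see identities, every algorithm loses a constant (Theorem~\ref{t3}).
\end{itemize}
For distinguishable collisions and fixed $\theta$, the worst-case price of decentralization is therefore $(\ln N)^{-1+o(1)}$ per SU and slot, as $N\to\infty$ through even values.

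Section~\ref{model} gives the model. Sections~\ref{dist} and~\ref{nondist} present TDJ and TNJ. Section~\ref{lower} proves the lower bounds, and Section~\ref{concl} concludes.

\medskip
\noindent{\bf Related Work}: Musical Chairs \cite{MC} and SIC-MMAB \cite{SIC} coordinate SUs in the absence of jammers, and our seating phase adapts their initialization. Mahesh et al.\ \cite{MRXT} allow arbitrary attacks. Their regret bounds are linear in the number of adversarial collisions, and so give no guarantee under persistent jamming. Dams et al.\ \cite{DHK} obtain approximation guarantees by no-regret learning in a different jamming model. Against oblivious adversaries, Gan \cite{Gan} achieves regret $\widetilde O(\sqrt T)$ without shared randomness. Against adaptive adversaries, Bubeck et al.\ \cite[Prop.~3]{BLPS} show that linear regret is unavoidable without shared randomness, already for two players. Part (b) of Theorem~\ref{t3} is a result of that kind. We study how the coefficient of the linear term depends on $N$.

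Secret correlation within a team is studied in \cite{GT,VG}, where the team members observe each other's actions, and in \cite{Cuff}, where they have a secure link. The role of pseudorandomness in repeated games is analyzed in \cite{HNU}. The idea that anonymity can produce secrets is due to Alpern and Schneider \cite{AS} and was developed by Ishai et al.\ \cite{IKOS}. Our SUs use it without ever agreeing on a key. Our lower bound uses entropy accounting in the style of \cite{NO,GT}, and conditions on a random sample to reduce correlation, as in \cite{RT}. We know of no earlier keyless algorithm that approaches the controller's throughput at every load against computationally unlimited adaptive jammers.

\section{Network Model}\label{model}
There are $N\ge3$ SUs, $K\ge N$ channels and a common slotted clock. Channel $i$ is idle with probability $\mu_i$, independently across slots and channels. In each slot an SU selects one channel and decides whether to \emph{attempt} on it. It then senses whether the channel is idle, and transmits if it is attempting and the channel is idle. The transmission succeeds if no other SU and no jammer is on that channel. Let $r_t$ be the number of successes in slot $t$. The SUs have independent private randomness. As in \cite{SKHD}, sensing is perfect and rendezvous with receivers is not modeled.

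With \emph{non-distinguishable} collisions, a transmitting SU learns only whether it succeeded. With \emph{distinguishable} collisions it learns two bits: whether another SU was present, and whether a jammer was present. This is the formalization in \cite{MRXT} of the distinguishable case of \cite{SKHD}.

Let $Y_t(i)$ be the number of attempts on channel $i$ in slot $t$. The jammers jointly choose a set $G_t$ of at most $J\le K$ channels. They know all parameters and the algorithm. They may use any randomized function of $Y_1,\dots,Y_{t-1}$ and of the past states of all channels. This includes the coordinated and uncoordinated jammers of \cite{SKHD}, as well as jammers that run the SUs' algorithm. They cannot react within a slot or see which SU made an attempt.

Put $\cX=\{x\in[0,1]^K:\sum_ix_i\le N\}$. This is the set of marginals of random sets of at most $N$ channels. By the minimax theorem, a fully informed controller can guarantee exactly
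\[
V=\max_{x\in\cX}\ \min_{|G|\le J}\ \sum_{i\notin G}\mu_ix_i
\]
per slot. With $g_t(i)=\mu_i\one\{i\notin G_t\}$, define
\[
\Reg(T)=TV-\E\sum_{t\le T}r_t,\qquad
\Reg^+(T)=\max_{x\in\cX}\E\sum_{t\le T}(g_t\cdot x-r_t).
\]
Then $\Reg(T)\le\Reg^+(T)\le NT$. The \emph{loss} per SU and slot is $\Reg(T)/(NT)$. If all $\mu_i\ge\theta$, then $V\ge\theta N(1-J/K)$. So for fixed $\theta$ and $J/K$ bounded away from $1$, vanishing loss means throughput $(1-o(1))V$.

Logarithms are natural, and $O(\cdot)$ hides absolute constants. In all proofs $N$ exceeds a large absolute constant, since the upper bounds are trivial otherwise. Auxiliary symbols are local to their section.

\section{Distinguishable Jammers}\label{dist}
In this section $\mu_i\ge\theta>0$ for all $i$. The SUs are identical and know only $K$ and $\theta$.

\subsection{SU Algorithm: TDJ}
TDJ starts with a seating phase and then runs in frames. Each frame implements a common target $x\in\cX$.

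\medskip\noindent\textbf{Subroutine 1: Seating.} All SUs sense channel $1$ and count only its idle slots. A round consists of two passes of $2K$ such slots, indexed by \emph{chairs}. A seated SU attempts at its own chair in both passes. An unseated SU attempts at a uniform chair in the first pass, and sits there if it meets no SU. If still unseated, it attempts throughout the second pass. Once nobody is unseated, one slot is given to each pair of chairs, and the occupants of those two chairs attempt in it.

\medskip
This gives every SU the value $N$ and a distinct rank (Lemma~\ref{seat}). Set
\[
B=\lceil\ln N\rceil,\qquad L=\Big\lfloor\frac{\ln N}{8\ln B}\Big\rfloor,\qquad P=B^{4L}\le\sqrt N,\qquad N'=\Big\lfloor\frac{N-1}P\Big\rfloor.
\]
The first $N'P$ SUs form $N'$ \emph{pools} of size $P$. The SU of rank $N$ is the \emph{scout}. The remaining SUs send no data. The \emph{tickets} of a pool are the $P$ words in $[B]^{4L}$.

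\medskip\noindent\textbf{Subroutine 2: Layout of $x$.} Every SU performs the same deterministic computation.
\begin{enumerate}
\item Sort the channels by decreasing $x_i$ and cut them into \emph{bands} of $P$ channels. The \emph{level} of a band is $N'P/N$ times its smallest $x_i$. Discard an incomplete last band and all bands of level $0$.
\item Regard pools as bins of capacity $1$ and levels as sizes. Pack bands until no remaining band fits anywhere. Each member of a pool gets one channel of each of the pool's bands as a home channel.
\item Cut each remaining band, of level $v$ say, into $B$ \emph{pieces} of $P/B$ channels and size $v/B$. Pack pieces into the residual capacities until no remaining piece fits.
\end{enumerate}
Let $\tilde x_i$ be the level of the band of $i$ if channel $i$ was packed, and $0$ otherwise. For a given pool, let $v_1,\dots,v_B$ be the levels of its pieces, padded with zeros, and let $\bar v$ be their mean.

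\medskip\noindent\textbf{Subroutine 3: Ticket Drawing (TD).} Each pool uses its own $P$ channels, divided into \emph{buckets} of $B^2$ channels. A \emph{step} repeats the same attempts for $\lceil6\theta^{-1}\ln B\rceil$ slots. An SU is \emph{cleared} in a step if it transmits in it without meeting another SU.
\begin{enumerate}
\item Each SU chooses a uniform bucket of its pool.
\item In each of $q=\lceil32\ln B\rceil$ steps, each SU without a \emph{wire} attempts on a uniform channel of its bucket. If cleared, it takes the wire indexed by that step and channel.
\item Each bucket runs Batcher's sorting network \cite{Batcher} on its $qB^2$ wires. (For $n$ wires this network has $O(\ln^2n)$ layers of disjoint comparators.) For a comparator $u<u'$, the owners of $u$ and $u'$, if any, attempt on a channel reserved for that comparator. If the owner of $u'$ is cleared, it moves to $u$. Each layer is given $q$ steps.
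\item The owners of the first $B^2$ wires of each bucket take tickets, through a fixed bijection between these $P$ wires and the tickets of the pool.
\end{enumerate}

\noindent\textbf{Subroutine 4: Ticket Hopping (TH).} In data slot $t=1,\dots,L$, the holder of ticket $c$ \emph{leaves} with probability $v_{c_t}$. It then attempts on the channel of piece $c_t$ indexed by the other $4L-1$ digits of $c$. If it does not leave, it attempts on its home channel $i$ with probability $\tilde x_i/(1-\bar v)$, and is silent with the remaining probability. Pooled SUs without tickets are silent. The scout attempts on a fresh uniform channel $i\in[K]$. It records the vector $Ke_i$ if that channel is idle and unjammed, and $0$ otherwise.

\medskip\noindent\textbf{Algorithm 1: TDJ.} Run Seating and put $x_1=0$. In frame $f=1,2,\dots$:
\begin{enumerate}
\item Compute the layout of $x_f$. Run $K^2$ \emph{epochs}, each consisting of TD followed by TH, with fresh randomness.
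\item The scout picks a uniformly random record $\hat g_f$ from this frame. It reports it to each other SU in turn, using $K$ idle slots of channel $1$. The listener attempts in all of them, and the scout attempts in the $i$-th if and only if $\hat g_f=Ke_i$. The others sense channel $1$ silently.
\item Let $x_{f+1}$ be the Euclidean projection of $x_f+\eta\hat g_f$ on $\cX$, where $\eta=N/(K^2B)$.
\end{enumerate}

\subsection{Analysis of TDJ}
\begin{lemma}\label{seat}
Seating takes $O(K^2/\theta)$ slots in expectation. All SUs finish together, knowing $N$ and distinct ranks in $[N]$.
\end{lemma}
\begin{proof}
Seated SUs have distinct chairs. A seated SU meets an SU in the second pass exactly when somebody is unseated, so all agree on when to stop. In each round an unseated SU sits with probability at least $1/2$, so the expected number of rounds is $O(\ln N)$. The $O(K^2)$ pair slots reveal the set of occupied chairs to everyone. An idle slot takes at most $1/\theta$ slots in expectation.
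\end{proof}

\begin{lemma}\label{layout}
Each pool receives fewer than $B$ pieces. The home channels of each of its members have total $\tilde x$-mass at most $1-\bar v$. Moreover, $\|x-\tilde x\|_1\le2P+N/B$.
\end{lemma}
\begin{proof}
A band left after step 2 has level larger than every residual capacity. Hence no $B$ pieces fit in one pool, and in particular $\bar v<1$. The pieces of a pool have total size $\bar v$, which gives the second claim.

Clearly $\tilde x\le x$. Every $x_i$ outside the first band is at most the minimum of the preceding band. So rounding down to band minima and discarding lose mass at most $P$. Scaling loses at most $N-N'P\le P$, and the levels then sum to at most $N'$. If a piece remains unpacked, every residual capacity is below $1/B$. The unpacked size is then at most $N'/B$, which corresponds to mass at most $PN'/B\le N/B$.
\end{proof}

\begin{lemma}\label{draw}
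TD takes $O(\theta^{-1}\ln^4B)$ slots and issues no ticket twice. In each pool the expected number of unissued tickets, which equals that of SUs without tickets, is $O(P/B)$.

Condition on the history before TD, the jammers' randomness, the channel states and counts during TD, the set of ticket holders and the set of issued tickets. Then the bijections between holders and tickets are uniform and independent across pools.
\end{lemma}
\begin{proof}
There are $O(\ln^3B)$ steps. An SU takes a wire or moves only when cleared, so no wire has two owners.

Fix a bucket. Its number $Z$ of SUs is binomial with mean $B^2$, so $\E(B^2-Z)^+\le B$ and $\Pr(Z>2B^2)\le B^{-2}$. The probability that one of its channels is busy throughout some step is at most $B^2\cdot O(\ln^3B)\cdot B^{-6}=O(B^{-2})$. Exclude these two events. An SU without a wire then gets one in each of the first $q$ steps with probability at least $(1-B^{-2})^{2B^2}\ge1/16$. It therefore ends without one with probability at most $B^{-2}$. All comparators work correctly, so the owners end on the first wires. The expected number of unissued tickets of the bucket is thus $B+O(1)$. There are $P/B^2$ buckets.

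Within a pool, TD does not use ranks. Permuting the private randomness of the ticket holders of a pool preserves its law and everything conditioned on, and it permutes their tickets. This proves the last claim.
\end{proof}

\begin{lemma}\label{hop}
In every data slot $t$ of a frame with target $x$, conditionally on the history before the frame,
\[
\E r_t\ge\E[g_t\cdot x]-O(N/B).
\]
\end{lemma}
\begin{proof}
Number the slots within TH. The \emph{trace} of a holder, and of its ticket $c$, consists of $c_1,\dots,c_{t-1}$ and the indicators of leaving in those slots. Let $\cG$ contain the conditioning of Lemma~\ref{draw}, the trace of every holder and the trace of every issued ticket. Let it also contain all home choices, scout choices and channel states before $t$. Then $\cG$ determines all earlier counts, and hence $G_t$. Every trace-preserving bijection gives these data the same probability. Given $\cG$, the bijection is therefore uniform among the trace-preserving ones.

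Let $A(i)$ indicate that a pooled SU attempts on $i$ in slot $t$. We bound the contribution of one pool to $\|\E[A\mid\cG]-\tilde x\|_1$. The guest channel of an issued ticket contributes $0$. Each unissued ticket and each SU without a ticket contributes at most $1$. A holder with trace $\tau$ leaves with probability $v_\tau$, the mean of $v_{c_t}$ over the issued tickets with trace $\tau$. By Lemma~\ref{layout}, its home channels contribute at most $|v_\tau-\bar v|$. Together, the holders contribute at most
\begin{equation}\label{traces}
\sum_\tau\Big|\sum_{c\text{ issued, with trace }\tau}(v_{c_t}-\bar v)\Big|.
\end{equation}

Toss independent leaving coins for the unissued tickets as well, and include these tickets in \eqref{traces}. This changes the sum by at most their number. Now the traces of all $P$ tickets are independent, and the probability that $c$ has trace $\tau$ does not depend on $c_t$. Each inner sum thus has mean $0$, and variance at most the expected number of tickets with trace $\tau$. There are at most $(2B)^L\le\sqrt P$ traces. By Cauchy--Schwarz, the expectation of the modified sum is at most $P^{3/4}\le P/B$.

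Summing over pools and using Lemma~\ref{draw} gives $\E\|\E[A\mid\cG]-\tilde x\|_1=O(N/B)$. Pooled SUs never meet each other during TH, and the scout spoils at most one transmission. Hence $\E r_t\ge\E[g_t\cdot A]-1$. Since $g_t$ is $\cG$-measurable, Lemma~\ref{layout} completes the proof.
\end{proof}

\begin{thm}\label{t1}
Suppose that collisions are distinguishable and all $\mu_i\ge\theta$. For all $N,J,K,T$ and every jamming strategy, TDJ satisfies
\[
\Reg(T)\le\Reg^+(T)=O\left(\frac{(\ln\ln N)^5}{\theta\ln N}\,NT+\frac{K^5}\theta\right).
\]
\end{thm}
\begin{proof}
A frame has $D=K^2L$ data slots. Let $F\le T/D+1$ be the number of frames that start by slot $T$, and run the last one to completion. This changes the regret by $O(K^4/\theta)$, and Seating costs $O(K^3/\theta)$.

Let $\bar g_f$ be the mean of $g_t$ over the data slots of frame $f$. The scout's channel in slot $t$ is independent of $G_t$. Given the history before frame $f$, the vectors $\hat g_f$ and $\bar g_f$ therefore have the same mean. That history also determines $x_f$ and whether $f\le F$. The projected gradient inequality \cite{Zink} gives, pathwise and for each $x\in\cX$,
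\[
\sum_{f\le F}\hat g_f\cdot(x-x_f)\le\frac{\|x\|_2^2}{2\eta}+\frac\eta2\sum_{f\le F}\|\hat g_f\|_2^2\le\frac{K^2B}2+\frac{NF}{2B}.
\]
Take expectations, multiply by $D$ and apply Lemma~\ref{hop}. The regret in data slots is $O(DK^2B+N(T+D)/B)$.

By Lemma~\ref{draw}, a frame has $O(K^2\theta^{-1}\ln^4B)$ other slots in expectation, including the report. Each costs at most $N$, for a total of $O(N(T+D)\ln^4B/(\theta L))$. Substituting $B$ and $L$ proves the theorem.
\end{proof}

\section{Non-Distinguishable Jammers}\label{nondist}
In this section $J\le N$ and all $\mu_i$ equal $\mu$. The SUs know $K$ and $N$ and have distinct ranks, as in the non-distinguishable case of \cite{MRXT}. They need not know $J$ or $\mu$. With $\alpha=N/K$ we have $V=\mu(N-\alpha J)$.

The jammers could now block a short drawing phase at almost no cost. We therefore let the SUs probe for tickets at all times. To keep a ticket unclaimed, the jammers must imitate a holder continuously, and this costs them at least as much as it gains. Two further precautions are needed. Each SU holds many rarely active tickets, so that a shortage is spread evenly. Each SU also probes many decoys, so that the jammers cannot defend only the tickets that are about to be claimed.

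\subsection{SU Algorithm: TNJ}
Put $b=\lfloor(\ln N)^{1/40}\rfloor$ and
\[
\delta=\frac1b,\quad B=b^3,\quad R=b^4,\quad Q=b^5,\quad w=b^{23},\quad L=Rw,\quad\gamma=\frac\delta{BQ}.
\]
Each SU has $h=\lfloor K/N\rfloor$ home channels. There are $K_0$ guest channels, where $K_0$ is the largest multiple of $B^{L-1}$ not exceeding $K-hN$. Since $B^L\le\sqrt N$, we have $K':=hN+K_0\ge K-\sqrt N$.

If $K_0<\delta N$, each SU hops uniformly on its homes. The regret per slot is then at most $J(1/h-\alpha)\le2\delta N$. Assume from now on that $K_0\ge\delta N$.

A ticket is a word in $[B]^L$ with a serial number in $[K_0/B^{L-1}]$. There are $M=BK_0$ tickets, and $b^2N\le M\le BN$. A ticket is \emph{active} in slot $t\in[L]$ if its $t$-th digit is $1$. A fixed rule matches the $K_0$ active tickets to the guest channels. Put $m^*=\lfloor M/N\rfloor\le B$ and
\[
\rho(a)=\frac1{h+\min(a,m^*)/B}\in[\alpha,1],\qquad
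\varphi_m=\frac{(m/B)\rho(m)}{1-(1-1/B)^m}\quad(1\le m\le m^*).
\]
The inequality $1-e^{-d}\ge d/(1+d)$ shows that $\varphi_m\le1$.

\medskip\noindent\textbf{Algorithm 2: TNJ.} Time is divided into epochs of $R$ \emph{windows} of $w$ slots. Each epoch starts without tickets. An SU that has accepted $a$ tickets in earlier windows of the epoch holds the first $m=\min(a,m^*)$ of them. We call these its \emph{holdings}, counting repetitions separately. In each window it acts as follows.
\begin{enumerate}
\item Draw $Q$ independent uniform tickets, the \emph{candidates}.
\item In each slot, \emph{plan} a channel. If some holding is active, then with probability $\varphi_m$ plan the channel of a uniform active holding. In all other cases plan a uniform home channel.
\item In each slot, also draw a uniform index $j\in[Q]$. If candidate $j$ is active, \emph{probe} it by attempting on its channel. Otherwise attempt on the planned channel. A probe on an idle channel adds $\alpha-\one\{\text{collision}\}$ to the \emph{score} of candidate $j$, which starts at $0$.
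\item At the end of the window, choose a uniform candidate, the \emph{finalist}. Accept it if its score exceeds $\gamma w$.
\end{enumerate}
The choice of $\varphi_m$ gives the following property.
\begin{quote}
(P) If the current digits of the $m$ holdings are independent and uniform, each home channel is planned with probability $\rho(m)$. So is each holding, given that it is active.
\end{quote}
Indeed, some holding is planned with probability $m\rho(m)/B=1-h\rho(m)$, and the holdings are symmetric.

\subsection{Analysis of TNJ}
Fix an epoch and condition on the history before it. Let $a_n$ be the number of acceptances of SU $n$ before the current window, and $\bar a$ the mean of the $a_n$. Let $u_t(i)$ be the number of SUs that plan channel $i$ in slot $t$. Let $\cU_t$ be the set of guest channels whose active ticket nobody holds.

\begin{lemma}\label{even}
In every window, $\E\sum_n|a_n-\bar a|\le\delta BN$.
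\end{lemma}
\begin{proof}
Condition on the history before a window. Let $A_n$ indicate that SU $n$ accepts in it, and put $f_n=a_n-\bar a$. The \emph{kit} of an SU consists of its candidates, probe indices and finalist index in this window. Kits are independent and identically distributed. The kit of $n$ determines the set $\sigma_n$ of slots in which $n$ probes.

Exchanging the kits of two SUs with the same $\sigma_n$ changes no count and no jammed set, and it exchanges their decisions. Given all the sets $\sigma_n$, the mean of $A_n$ therefore depends on $n$ only through $\sigma_n$. Since $\sum_nf_n=0$ and $|f_n|\le R$,
\[
\E\sum_nf_nA_n\le\sum_\sigma\E\Big|\sum_nf_n\one\{\sigma_n=\sigma\}\Big|\le\sum_\sigma R\sqrt{N\Pr(\sigma_1=\sigma)}\le R\sqrt{2^wN}.
\]
So a window increases $N^{-1}\E\sum_nf_n^2$ by at most $1/4+2R\sqrt{2^w/N}\le1$. Hence $\E\sum_n|f_n|\le N\sqrt R=\delta BN$.
\end{proof}

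Call a holding accepted by SU $n$ in window $r$ \emph{irregular} in either of two cases:
\begin{itemize}
\item[(i)] its ticket is also a finalist of another SU in window $r$, or of SU $n$ in another window;
\item[(ii)] another SU already holds its ticket during window $r$.
\end{itemize}
Regular holdings have pairwise distinct tickets.

\begin{lemma}\label{irr}
In every slot, the expected number of active irregular holdings is $O(\delta N)$.
\end{lemma}
\begin{proof}
The finalists are independent uniform tickets. Case (i) therefore contributes at most $NR(N+R)/(MB)\le2\delta N$.

For case (ii), fix $n$, $r$, an SU $n'\ne n$ and a window $r'<r$. Fix also a set $I\subseteq[r-1]$ with $r'\in I$ and $|I|\le m^*$. Condition on the finalists of $(n,r)$ and $(n',r')$ being equal, an event of probability $1/M$. Imagine that $n'$ holds exactly its finalists from the windows in $I$. Let $C_t$ indicate that it would then plan the holding from $r'$ in slot $t$ and not probe. Over the slots of window $r$, the variables
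\[
\one\{n\text{ probes its finalist on an idle channel in slot }t\}\,(\alpha-C_t)
\]
are independent and lie in $[\alpha-1,\alpha]$. By (P), their mean is
\[
\frac\mu{BQ}\big(\alpha-(1-1/B)\rho(|I|)\big)\le\frac1{B^2Q}\le\frac\gamma2 .
\]
By Hoeffding's inequality, their sum exceeds $\gamma w$ with probability at most $e^{-\gamma^2w/2}=e^{-bR/2}$. When $I$ is the true set, this sum bounds the finalist's score from above. A union bound over $n',r',I$ shows that $(n,r)$ falls under case (ii) with probability at most $(NR/M)2^Re^{-bR/2}\le\delta/R$. Now sum over $n$ and $r$.
\end{proof}

The next lemma shows that the jammers cannot predict the plans, although they influence which tickets are accepted.

\begin{lemma}\label{pred}
\[
\E\sum_{t\le L}\sum_{i\in G_t}u_t(i)\le\E\sum_{t\le L}\rho(\bar a)\,|G_t\setminus\cU_t|+O(\delta NL).
\]
\end{lemma}
\begin{proof}
Draw all $RQ$ candidates of each SU in advance, and call their indices \emph{positions}. The choice between home and the active holdings can be made by comparing a uniform number with the thresholds $j\varphi_m/k$, for $1\le j\le k\le m\le m^*$. It thus needs only a coin with at most $B^3+1$ values. Let $\omega_{n,t}$ consist of this coin, the probe index, and the $t$-th digits of all candidates of $n$. The $\omega_{n,t}$ are independent, with a common law $\nu$ on a finite set $\Omega$. Also $\ln|\Omega|^L=O(b^{36}\ln b)\le\ln N$.

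Let $\Lambda_n$ list the finalist indices and decisions of $n$. It takes at most $(2Q)^R$ values. The \emph{profile} of $n$ at slot $t$ consists of $\omega_{n,1},\dots,\omega_{n,t-1}$ and the part of $\Lambda_n$ from completed windows. Let $\cG_t$ contain:
\begin{itemize}
\item the profile of every SU;
\item for each profile and position, the multiset of tickets in that position among the SUs with that profile;
\item the jammers' randomness, and all home choices and channel states before $t$.
\end{itemize}

Exchange the tickets in one position between two SUs with the same profile. Before slot $t$ they use that position in the same slots, so their attempts on it are simply exchanged. By induction on slots, all counts and jammed sets are unchanged and the two scores for that position are exchanged. The decisions in completed windows are unchanged, because those of the two SUs were equal. Hence $\cG_t$ determines $G_t$, as well as $\cU_t$ and all $a_n$. Given $\cG_t$, each multiset is allotted uniformly to its SUs, independently across profiles and positions.

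The conditional law of the $t$-th digits of SU $n$ is therefore the product, over positions, of the empirical laws in its profile class. Let $d_{n,t}$ be its total variation distance from the uniform law. Let $k_{n,t}$ be the divergence $\KL(\cdot\|\nu)$ of the empirical law of $\omega_{\cdot,t}$ in that class. Divergence from a product law is at least the sum of the divergences of the marginals. So Pinsker's inequality gives $2d_{n,t}^2\le k_{n,t}$.

Fix an outcome of the whole epoch, and let $(\omega,\Lambda)$ be the data of a uniformly chosen SU. Let $\hat\nu$ be the law of $\omega\in\Omega^L$. Conditioning on all of $\Lambda$ can only increase the mean divergence. The chain rule then gives
\[
\frac1N\sum_{n,t}k_{n,t}\le\KL(\hat\nu\|\nu^L)+I(\omega;\Lambda)\le\KL(\hat\nu\|\nu^L)+R\ln(2Q).
\]
Since $\hat\nu$ is the empirical law of $N$ independent samples, $\E\,\KL(\hat\nu\|\nu^L)\le\E\chi^2(\hat\nu\|\nu^L)\le|\Omega|^L/N\le1$. Thus
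\begin{equation}\label{dsmall}
\frac1{NL}\sum_{n,t}\E d_{n,t}\le\sqrt{\frac{1+R\ln(2Q)}{2L}}\le\frac\delta B .
\end{equation}

Now condition on $\cG_t$ and put $\Delta_n=|\rho(a_n)-\rho(\bar a)|$. Note that $\Delta_n\le1$ and $h\Delta_n\le|a_n-\bar a|/B$. By (P), the planning probabilities of the homes of $n$ exceed $\rho(\bar a)$ by at most $h\Delta_n+d_{n,t}$ in total. By (P) and independence across positions, a holding of $n$ with any specified active ticket is planned with probability at most $\rho(\bar a)+\Delta_n+d_{n,t}$. The expected number of active holdings of $n$ is at most $\min(B,1+Bd_{n,t})$. Finally, all but at most one of the holdings of any ticket are irregular. Hence
\[
\sum_{i\in G_t}\E[u_t(i)\mid\cG_t]\le\rho(\bar a)|G_t\setminus\cU_t|+\E[\#\text{active irregular holdings}\mid\cG_t]+\sum_n\Big(\frac{2|a_n-\bar a|}B+3Bd_{n,t}\Big).
\]
Sum over $t$ and apply Lemmas~\ref{even} and~\ref{irr} and \eqref{dsmall}.
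\end{proof}

\begin{lemma}\label{deny}
Let $A$ be the number of acceptances in a window. Conditionally on the history before that window,
\[
\mu\,\E\sum_{t\text{ in the window}}\big(\alpha|\cU_t|-|G_t\cap\cU_t|\big)\le w\,(2\E A+4\delta N).
\]
\end{lemma}
\begin{proof}
Write $S$ for the left side. Let $Z$ be the total score of the candidates whose tickets nobody holds.

The number $s$ of probes of a given candidate is binomial with mean $\bar s=w/(BQ)$, and $\gamma w=\delta\bar s$. Its score is at most $s$, and hence at most
\[
\delta\bar s+2\bar s\,\one\{\text{score}>\gamma w\}+(s-2\bar s)^+ .
\]
Here $\E(s-2\bar s)^+\le\sqrt{\bar s}\le\delta\bar s$. Finalists are chosen independently of the scores, so the expected number of scores above $\gamma w$ is $Q\,\E A$. Summing over the $NQ$ candidates gives
\[
\E Z\le\frac wB(2\delta N+2\E A).
\]

For a lower bound, let $\ell_c$ be the number of candidates equal to ticket $c$. Given the candidates and the past, which we take to include $G_t$, an active ticket $c$ receives $\ell_c/Q$ probes in slot $t$ in expectation. Since $\ell_c$ is binomial,
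\[
\E|\ell_c/Q-N/M|\le\frac NM\sqrt{\frac M{NQ}}\le\frac{\delta N}M.
\]
A probe on $\cU_t$ can collide only with a jammer or another probe. In each slot, at most $(N/B)(N/M)\le\delta^2N/B$ probes meet another probe in expectation. Therefore
\[
\E Z\ge\frac NM(S-w\delta K_0)-\frac{w\delta^2N}B .
\]
Combine the two bounds, using $M/N\le B$ and $K_0\le N$.
\end{proof}

\begin{thm}\label{t2}
Suppose that collisions are non-distinguishable, all $\mu_i$ are equal, $J\le N$, and the SUs know $N$ and have distinct ranks. For all $K,T$ and every jamming strategy, TNJ satisfies
\[
\Reg(T)=O\big(NT(\ln N)^{-1/40}+N\ln N\big).
\]
\end{thm}
\begin{proof}
Call an attempt \emph{stray} if it is a probe or uses an irregular holding. The other attempts are on distinct channels, so a stray attempt spoils at most one of them. By Lemma~\ref{irr}, there are $O(\delta N)$ stray attempts per slot in expectation. Lemma~\ref{pred} then gives
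\begin{equation}\label{reward}
\E\sum_{t\le L}r_t\ge\mu NL-\mu\,\E\sum_{t\le L}\rho(\bar a)|G_t\setminus\cU_t|-O(\delta NL).
\end{equation}

In a window with $\bar a\ge m^*$, we have $1/\rho(\bar a)\ge K'/N-1/B\ge1/\alpha-2\delta$. So $\rho(\bar a)|G_t\setminus\cU_t|\le\alpha J+2\delta N$.

In a window with $\bar a<m^*$, put $D=K_0-N\bar a/B>0$. Then $\rho:=\rho(\bar a)=N/(K'-D)$, and
\[
\rho|G_t\setminus\cU_t|\le\rho(J-\alpha D)+\rho\alpha(D-|\cU_t|)+\rho(\alpha|\cU_t|-|G_t\cap\cU_t|).
\]
We bound the three terms in turn.

Since $J\le N$, we have $J-\alpha D\le J(K-D)/K$. As $K'-D\ge N$, the first term is at most $\alpha J(K-D)/(K'-D)\le\alpha J+\sqrt N$.

Next, $K_0-|\cU_t|$ is at most the number of active holdings, and there are at most $N\bar a$ holdings. The sum of the second term over the window is therefore at most $\sum_c|s_c-w/B|$. Here $c$ ranges over all $NR$ finalists, and $s_c$ counts the slots of the window in which $c$ is active. The expectation is at most $NR\sqrt{w/B}\le\delta Nw$.

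The factor $\rho\,\one\{\bar a<m^*\}\in[0,1]$ is determined before the window, so Lemma~\ref{deny} applies to the third term. The windows with $\bar a<m^*$ contain at most $N(m^*+1)\le2\delta NR$ acceptances in total. After multiplication by $\mu$, the third term thus contributes $O(\delta NL)$ to the epoch.

By \eqref{reward}, each epoch earns at least $L\mu(N-\alpha J)-O(\delta NL)=LV-O(\delta NL)$. An incomplete last epoch costs at most $NL\le N\ln N$.
\end{proof}

\section{Lower Bounds}\label{lower}
Let $N$ be even, $K=3N/2$, $J=N/2$ and all $\mu_i=1$. Put $\alpha=2/3$, so that $V=\alpha N$. The SUs may run different algorithms, know all parameters including $T$, and distinguish collisions. They may even share a discrete secret key of entropy $H_0\le T/\ln^2N$.

Let $a_{n,t}\in\{0\}\cup[K]$ be the action of SU $n$, where $0$ means silence. Let $\beta_{n,t}$ indicate that it meets another SU. Its \emph{state} $S_{n,t}$ consists of the key and $(a_{n,s},\beta_{n,s})_{s<t}$. Given the key and all past actions and jammed sets, consistency imposes a separate constraint on each SU's private randomness. Hence the actions in slot $t$ are conditionally independent, and the law $p_{n,t}$ of $a_{n,t}$ is a function of $S_{n,t}$ and $G_1,\dots,G_{t-1}$.

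The proof has three parts. An SU in a nearly optimal network must spend secret information at a constant rate. It can replace this information essentially only by jumping to individually unlikely channels, at $\ln K$ per jump. Such jumps cannot be much more frequent than collisions.

\subsection{Jammer Algorithm}
Let $c>0$ be a small absolute constant, and put
\[
\epsilon=\frac c{\ln N\ln\ln N},\qquad\kappa=\epsilon\ln\frac1\epsilon,\qquad\zeta=\epsilon^{1/3}.
\]
Let $W_t(i)=\one\{Y_t(i)=1\}$. After slot $t$, the jammers draw a set $\Sigma_t$ containing each channel independently with probability $\epsilon$. They form the \emph{sample} $U_t=(\Sigma_t,W_t|_{\Sigma_t})$.

\medskip\noindent\textbf{Algorithm 3: Jammer Algorithm.} In slot $t$:
\begin{enumerate}
\item Let $\cF_t=(\xi_s,G_s,U_s)_{s<t}$ and $\cH_t=(\cF_t,Y_1,\dots,Y_{t-1})$. Compute $z_t=\E[W_t\mid\cF_t]$ and $z_t'=\E[W_t\mid\cH_t]$.
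\item Toss an independent coin $\xi_t$ with $\Pr(\xi_t=1)=\kappa$.
\item Jam the $J$ largest coordinates of $z_t'$ if $\xi_t=1$, and those of $z_t$ otherwise. Break ties by index.
\end{enumerate}
The jammers rarely use their full view, because their own actions could otherwise relay information between the SUs.

\subsection{Analysis of the Jammer Algorithm}
Write $\av{\cdot}$ for the expectation averaged over $n\in[N]$ and $t\le T$. We omit the indices $n,t$ when convenient. Given the whole past, let $o_i$ be the probability that an SU other than $n$ attempts on $i$. Then $q=p_0+\sum_{i\ge1}p_io_i$ is the probability that $n$ is silent or meets an SU. Below, sums over $i$ range over $[K]$. For every $d\in[0,1]^K$ determined by the past,
\begin{equation}\label{load}
\sum_n\sum_ip_{n,i}d_i\le\|d\|_1+\sum_nq_n,
\end{equation}
since each channel has at most one SU that is alone on it.

Call channel $i$ \emph{heavy} for SU $n$ if $p_i>\zeta$, and \emph{light} if $p_i\le\epsilon^2$. Put
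\[
\lambda=\Big\langle\sum_{i\text{ light}}p_i\Big\rangle,\qquad\mathcal I=\av{I(S_{n,t};Y_t\mid\cH_t)}.
\]
In the next four lemmas we assume that $\Reg(T)\le\epsilon NT$. The constants in $O(\cdot)$ do not depend on $c$.

\begin{lemma}\label{flat}
We have $\av{\|z_t-\alpha\one\|_1}\le12\epsilon N$, $\av{\|z_t'-\alpha\one\|_1}\le6\epsilon N/\kappa$ and $\av q\le12\epsilon$.
\end{lemma}
\begin{proof}
For $z\in\cX$, let $\Delta(z)$ be $V$ minus the sum of the $N$ smallest coordinates of $z$. Let $D^+$ and $D^-$ be the total positive and negative parts of $d=z-\alpha\one$. Then $D^+\le D^-$. If the $N$ smallest $d_i$ are all nonpositive, then $\Delta(z)\ge2D^-/3$. Otherwise they include all negative coordinates and carry at most two thirds of $D^+$, so $\Delta(z)\ge D^-/3$. In both cases $\|d\|_1\le6\Delta(z)$.

The regret in slot $t$ is $(1-\kappa)\E\Delta(z_t)+\kappa\E\Delta(z_t')$, and $\kappa\le1/2$. This gives the first two claims. The third follows from $\E\sum_nq_n=N-\E\sum_iz_t(i)$.
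\end{proof}

\begin{lemma}\label{spend}
$\sqrt{\mathcal I/2}\ge1/12-O(\zeta+\epsilon/\kappa)$.
\end{lemma}
\begin{proof}
Let $k$ be the number of heavy channels of an SU and $m$ their total probability. Channels with $\sum_np_{n,i}\le2\zeta$ carry total probability at most $3\zeta N$. On any other channel, an SU with $p_i\le\zeta$ has $o_i\ge1-e^{-\zeta}\ge\zeta/2$. Hence
\begin{equation}\label{heavy}
\av{1-m}\le3\zeta+2\av q/\zeta=O(\zeta).
\end{equation}
A channel that is heavy for several SUs adds at least $\zeta^2$ to $q$ for each of them. So $\av k\le3/2+\av q/\zeta^2=3/2+O(\zeta)$.

Because $k$ is an integer,
\[
\sum_ip_i^2\ge\frac{3-k}2-2(1-m).
\]
For $k=1,2$ this follows from $\sum_ip_i^2\ge m^2/k$, and otherwise the right side is nonpositive. Thus $\av{\sum_ip_i^2}\ge3/4-O(\zeta)$.

Consider $f=\sum_ip_iW_t(i)\in[0,1]$, a function of $(S_{n,t},\cH_t,Y_t)$. Its mean given the past is at least $\sum_ip_i^2(1-o_i)$, so $\av f\ge3/4-O(\zeta)$. If instead $S_{n,t}$ and $Y_t$ are drawn independently given $\cH_t$, its average is $\av{\sum_ip_iz_t'(i)}$. By \eqref{load} and Lemma~\ref{flat}, this is at most $2/3+6\epsilon/\kappa+12\epsilon$. By the inequalities of Pinsker and Jensen, the two averages differ by at most $\sqrt{\mathcal I/2}$.
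\end{proof}

\begin{lemma}\label{earn}
$\mathcal I\le H_0/T+\lambda\ln K+O(\zeta\ln(1/\epsilon))$.
\end{lemma}
\begin{proof}
Put $\Psi_t=H(S_{n,t}\mid\cH_t)$, so that $\Psi_1=H_0$. Since $\beta_{n,t}$ is determined by $a_{n,t}$ and $Y_t$,
\begin{equation}\label{budget}
\Psi_{t+1}\le\Psi_t-I(S_{n,t};Y_t\mid\cH_t)+H(a_{n,t}\mid S_{n,t},\cH_t,Y_t).
\end{equation}
To bound the last term, guess that $a_{n,t}$ is the first heavy channel with $Y_t(i)\ge1$, or $0$ if there is none. The error probability is at most $1-m+\sum_{i\text{ heavy}}o_i\le1-m+q/\zeta$. Its average is $O(\zeta)$ by \eqref{heavy}.

Describe $a_{n,t}$ in three stages. First say whether the guess is right. If it is not, give one of at most $\epsilon^{-2}+2$ answers: a channel that is not light, silence, or ``light''. In the last case, name the channel. On average the first two stages cost $O(\zeta\ln(1/\epsilon))$ and the third costs at most $\lambda\ln K$. Now sum \eqref{budget} over $t$ and average over $n$.
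\end{proof}

It remains to exclude that the SUs secretly know large vacant sets of channels, into which they could jump without colliding.

\begin{lemma}\label{jump}
$\lambda=O(\kappa)$.
\end{lemma}
\begin{proof}
We first show that a single SU knows little about the next sample:
\begin{equation}\label{sample}
\av{I(S_{n,t};U_t\mid\cF_t)}=O(\kappa).
\end{equation}
Let $S_t=(S_{n,t})_n$ and $\Phi_t=\sum_nH(S_{n,t}\mid\cF_t)-H(S_t\mid\cF_t)\ge0$. Then $\Phi_1\le NH_0$. Conditioning on a further variable adds its information about the joint state to $\Phi$, and subtracts the sum of its informations about the individual states. We pass from $\Phi_t$ to $\Phi_{t+1}$ in four moves.
\begin{enumerate}
\item Append $a_{n,t}$ to each state. This leaves $\Phi$ unchanged, since the actions are conditionally independent and $p_{n,t}$ depends only on $(S_{n,t},\cF_t)$.
\item Condition on $U_t$. The set $\Sigma_t$ is independent of the states, so the change is at most $\epsilon K\ln2-\sum_nI(S_{n,t};U_t\mid\cF_t)$.
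\item Condition on $(\xi_t,G_t)$. The coin is independent, and $\cF_t$ determines $G_t$ when $\xi_t=0$. So the increase is at most $\kappa K\ln2$.
\item Append $\beta_{n,t}$ to each state. The increase is at most $\sum_nH(\beta_{n,t})$.
\end{enumerate}
By concavity and Lemma~\ref{flat}, $\av{H(\beta_{n,t})}=O(\kappa)$. Also $H_0/T\le\kappa$ for large $N$. Summing over $t$ proves \eqref{sample}.

Now put
\[
X=\frac1\epsilon\sum_{i\in\Sigma_t,\ i\text{ light}}p_iW_t(i),
\]
a function of $(S_{n,t},\cF_t,U_t)$. Its mean given the past is at most $\sum_{i\text{ light}}p_i(p_i+o_i)\le\epsilon^2+q$. So $\av X=O(\epsilon)$.

Let $\E'$ refer to the law under which $S_{n,t}$ and $(\Sigma_t,W_t)$ are drawn independently given $\cF_t$. By \eqref{load} and Lemma~\ref{flat},
\[
\av{\E'X}=\Big\langle\sum_{i\text{ light}}p_iz_t(i)\Big\rangle\ge\alpha\lambda-24\epsilon .
\]
Given $p$ and $W_t$, the variable $X$ has mean at most $1$ and variance at most $\sum_{i\text{ light}}p_i^2/\epsilon\le\epsilon$. Hence $\E'(X-2)^+\le\epsilon$.

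Let $f=\min(X,2)/2\in[0,1]$. The variational inequality for divergence and the bound $e^{-f}\le1-f/2$ give
\[
I(S_{n,t};U_t\mid\cF_t)\ge-\E f-\ln\E'e^{-f}\ge-\E f+\tfrac12\E'f .
\]
Consequently $\E'X\le2\E X+4I(S_{n,t};U_t\mid\cF_t)+\epsilon$. Averaging and using \eqref{sample} gives $\alpha\lambda=O(\kappa)$.
\end{proof}

\begin{thm}\label{t3}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be even, $K=3N/2$, $J=N/2$ and all $\mu_i=1$. Consider any horizon $T$ and any SU algorithms, with either kind of feedback and a shared key of entropy at most $T/\ln^2N$.
\begin{itemize}
\item[(a)] Some jamming strategy forces $\Reg(T)\ge cNT/(\ln N\ln\ln N)$.
\item[(b)] If the jammers also see which SU made each past attempt, some strategy forces $\Reg(T)\ge cNT$.
\end{itemize}
\end{thm}
\begin{proof}
It suffices to treat distinguishable collisions, which give the SUs more information.

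(a) Suppose that $\Reg(T)\le\epsilon NT$ against Algorithm 3. As $N\to\infty$, Lemma~\ref{spend} gives $\mathcal I\ge1/72-o(1)$. Lemmas~\ref{earn} and~\ref{jump} give $\mathcal I\le O(\kappa\ln K)+o(1)=O(c)+o(1)$. These bounds are uniform in $T$ and in the algorithms. They contradict each other for small $c$ and large $N$.

(b) Add all past actions $a_{n,s}$ to $\cH_t$, take $\kappa=1$, and let $\epsilon$ be a small absolute constant. Suppose that $\Reg(T)\le\epsilon NT$. The proof of Lemma~\ref{flat}, applied to $z_t'$ alone, gives $\av{\|z_t'-\alpha\one\|_1}\le6\epsilon N$ and $\av q\le6\epsilon$. Lemma~\ref{spend} uses only these two bounds, so $\mathcal I\ge1/100$. But $\cH_{t+1}$ now contains $a_{n,t}$, so \eqref{budget} holds without its last term. Hence $\mathcal I\le H_0/T$, a contradiction for large $N$.
\end{proof}

\section{Conclusions and Future Directions}\label{concl}
Against jammers that cannot tell the SUs apart, a large network can approach the max-min throughput of a central controller without a key or a computational assumption. For distinguishable collisions and idle probabilities bounded below, we determined the worst-case loss per SU up to powers of $\ln\ln N$. The upper bound needs no knowledge of $N$, $J$ or the channel statistics. The results are asymptotic and the constants are not meant for deployment. Theorem~\ref{t3} shows that slow convergence is unavoidable in the worst case.

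For non-distinguishable collisions, we proved that the loss vanishes only for equal idle probabilities, known $N$ and ranks, and $J\le N$. The exponent $1/40$ does not match the lower bound. It remains open whether these restrictions can be removed, and in particular whether $J=N$ is a true threshold.

\begin{thebibliography}{99}
\bibitem{SKHD} S. Sawant, R. Kumar, M. K. Hanawal and S. J. Darak, ``Learning to coordinate in a decentralized cognitive radio network in presence of jammers,'' arXiv:1803.06810, 2018.
\bibitem{MRXT} S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh, ``Multi-player bandits robust to adversarial collisions,'' arXiv:2211.07817, 2022.
\bibitem{MC} J. Rosenski, O. Shamir and L. Szlak, ``Multi-player bandits: a musical chairs approach,'' in \emph{ICML}, 2016.
\bibitem{SIC} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
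\bibitem{DHK} J. Dams, M. Hoefer and T. Kesselheim, ``Jamming-resistant learning in wireless networks,'' arXiv:1307.5290, 2013.
\bibitem{Gan} C. Gan, ``Square-root regret for adversarial multiplayer bandits without collision information or shared randomness,'' arXiv:2610.05688, 2026.
\bibitem{BLPS} S. Bubeck, Y. Li, Y. Peres and M. Sellke, ``Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without,'' in \emph{COLT}, 2020.
\bibitem{GT} O. Gossner and T. Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Mathematics of Operations Research}, vol.~32, no.~2, pp.~413--424, 2007.
\bibitem{VG} M. Valizadeh and A. Gohari, ``Playing games with bounded entropy,'' arXiv:1702.05719, 2017.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' arXiv:1208.4415, 2012.
\bibitem{HNU} P. Hub\'a\v{c}ek, M. Naor and J. Ullman, ``When can limited randomness be used in repeated games?'' arXiv:1507.01191, 2015.
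\bibitem{AS} B. Alpern and F. B. Schneider, ``Key exchange using `keyless cryptography','' \emph{Information Processing Letters}, vol.~16, 1983.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, ``Cryptography from anonymity,'' in \emph{FOCS}, 2006.
\bibitem{NO} A. Neyman and D. Okada, ``Repeated games with bounded entropy,'' \emph{Games and Economic Behavior}, vol.~30, 2000.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{Batcher} K. E. Batcher, ``Sorting networks and their applications,'' in \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{Zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
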